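# The best order for the light in an optimally harvested photobioreactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic productivity problem of Grognard, Akhmetzhanov, Masci and Bernard takes the light signal as given. We ask how its optimal value changes when the same light arrives in another order. For unbounded dilution and a class of concave growth laws containing the Beer–Lambert model, we prove three comparisons. The increasing sawtooth is a best order. In a single-peaked day, moving light from the falling side to the rising side never lowers productivity. Neither does slowing down a light cycle. For the simplified growth law of those authors and any dilution bound, their square wave is a best signal of given period, mean and ceiling, and constant light is a worst one. The square wave is the only maximizer up to a shift, except in an explicit parameter region where all signals tie. In this simplified model, a day can outperform its mirror image by an arbitrarily large factor.

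**Keywords:** Optimal periodic control; Rearrangements; Microalgae

## 1 Introduction

In a dense algal culture, the value of an hour of light depends on the biomass present to receive it, and hence on the light that came before. Two days made of the same light intensities can therefore give different harvests, even when the dilution is optimal for each.

Grognard, Akhmetzhanov, Masci and Bernard [1] described the optimal dilution after replacing daylight by a square wave. Their analysis was extended to general concave growth laws, still under a square wave, in [2]. Our objective is to compare optimal productivities across light signals. Which order of the light is best, and in which direction does the square-wave approximation err?

The closest works that we know concern other problems. Bernard, Lu and Salomon [3] optimize permutations of the depth layers of a raceway. AlSharawi and Ben Haj Rhouma [4] study how the arrangement of carrying capacities affects the sustainable yield of the discrete Beverton–Holt model. Gavish and Katriel [5] show, for a linear scalar problem with a large effort budget, that a periodic environment can do better than its average. For periodic parabolic eigenvalues, monotonicity in the frequency is proved in [6], and time rearrangements are studied in [7]. The optimizers in [7] are symmetric in time, whereas here the direction of time matters.

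We use three classical tools: relaxed controls [8], the reparametrization of impulses [9] and the periodic adjoint equation [10]. The main step is to treat the light as a second control and to show, by permuting pieces of an optimal trajectory, that the biomass then has a single peak.

Section 2 gives the model and Section 3 proves the comparison theorems. Section 4 examines when the signal matters, and by how much.

## 2 A photobioreactor model with an arbitrary light signal

With nutrients in excess, the biomass $x$ obeys

$$\dot x=F_{I(t)}(x)-ux,\qquad F_s(x)=(\gamma(s,x)-r)x. \tag{1}$$

Here $r>0$ is the respiration rate and $u$ is the dilution rate. A *signal* $I$ is a measurable $T$-periodic function with values in $[0,\bar I]$ that is not almost everywhere zero. After scaling, the Beer–Lambert model of [1] and its simplification are

$$F_s(x)=\nu\ln\frac{1+s}{1+se^{-x}}-rx\qquad(\nu>r), \tag{BL}$$

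$$F_s(x)=s\,g(x)-rx,\qquad g(x)=\frac{x}{1+x}. \tag{S}$$

In (S), light is measured by the maximal growth rate it allows.

We assume throughout that $\gamma$ is smooth on $[0,\bar I]\times[0,\infty)$, that $\gamma(0,x)=0$, and that $\gamma(\bar I,x)\to0$ as $x\to\infty$. We also assume that, for $x>0$ and $s<\tilde s$,

$$F_{\tilde s}''<0,\qquad F_s'<F_{\tilde s}',\qquad W_{s,\tilde s}:=F_sF_{\tilde s}'-F_{\tilde s}F_s'>0. \tag{H}$$

Thus $\gamma$ increases with $s$, $\gamma_x<0$ for $s,x>0$, and $F_s'\le F_s/x$. The last inequality in (H) says that, in a closed reactor, a short dim spell followed by a short bright one leaves more biomass than the reverse order.

These assumptions hold for $F_s=sf-rx$ whenever $f$ is smooth and bounded with $f(0)=0$, $f'>0$ and $f''<0$, because then $W_{s,\tilde s}=r(\tilde s-s)(f-xf')$. This covers (S) and the smooth laws of [2].

For (BL) we have $F_s'(x)=\nu s/(s+e^x)-r$, which gives the first two inequalities. For the third, write $F_s(x)=\int_0^xF_s'(z)\,dz$ and expand:

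$$W_{s,\tilde s}(x)=\nu(\tilde s-s)\int_0^x\frac{(e^x-e^z)\big((\nu-r)s\tilde s+re^{x+z}\big)}{(s+e^z)(s+e^x)(\tilde s+e^z)(\tilde s+e^x)}\,dz>0.$$

Let $\langle\cdot\rangle$ denote the mean over a period. For $D\in(0,\infty]$, the optimal productivity is

$$P_D(I)=\sup\,\langle ux\rangle ,$$

taken over bounded measurable $T$-periodic controls $0\le u\le D$ and nonnegative $T$-periodic solutions of (1).

The increment of $\ln x$ over a period is strictly decreasing in $x(0)$ and is negative for large $x(0)$. A positive periodic solution is therefore unique, and it exists exactly when $\langle\gamma(I,0)-r-u\rangle>0$. It satisfies

$$\int_0^Tu\,dt\le T\gamma(\bar I,0),\qquad \ln\frac{\max x}{\min x}\le T\gamma(\bar I,0),\qquad \gamma(\bar I,\min x)\ge r. \tag{2}$$

In particular, $x$ is bounded independently of $u$ and $I$.

The *histogram* of $I$ is the image under $I$ of Lebesgue measure on $[0,T)$. Signals with the same histogram are *rearrangements* of one another. The *sawtooth* $I^\uparrow$ is the rearrangement that is nondecreasing on $[0,T)$.

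## 3 Productivity optimization

### 3.1 Productivity in averaged light

Put $\bar F(x)=\langle F_I(x)\rangle$. The best steady productivity of the averaged system is

$$\bar P_D=\max\{\bar F(\xi):\ \xi\ge0,\ \bar F(\xi)\le D\xi\},$$

where the last constraint is dropped if $D=\infty$. It depends only on the histogram.

Let $I_k(t)=I(t/k)$, with period $kT$. Then

$$P_D(I_k)\to\bar P_D\quad\text{as }k\to0. \tag{3}$$

Indeed, by (2), periodic solutions converge along subsequences to constants $\xi$, and $\langle ux\rangle=\langle F_{I_k}(x)\rangle\to\bar F(\xi)$, with $\xi$ feasible. Conversely, let $\xi$ be feasible with $\bar F(\xi)>0$. The constant control $\bar F(\xi)/\xi$ has a positive periodic solution. This solution must take the value $\xi$, so it converges to $\xi$.

In model (S), write $m=\langle I\rangle$ and $\eta(x)=x+\ln x$. Since $\frac{d}{dt}\eta(x)=I-(r+u)(1+x)$, positive periodic solutions satisfy

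$$m-r=r\langle x\rangle+\langle u\rangle+\langle ux\rangle. \tag{4}$$

A constant control $u<m-r$ thus produces $u\big(\frac{m}{r+u}-1\big)$ under every signal of mean $m$. The value $\bar P_D$ is the maximum of this expression over $0\le u\le D$, which is the constant-light optimum of [1] at light $m$.

### 3.2 Maximum principle

To allow instantaneous harvests and rapid alternation of light values, we use an auxiliary time $\theta$. A *schedule* is a bounded measurable periodic pair $(\alpha,u)$, where $u(\theta)\ge0$ and $\alpha_\theta$ is a nonnegative measure on $[0,\bar I]$ of mass $a(\theta)$. Its dynamics are

$$\dot x=G(\theta,x)-ux,\qquad G(\theta,x)=\int F_s(x)\,\alpha_\theta(ds).$$

Its clock is $t(\theta)=\int_0^\theta a$. Its histogram is the integral of $\alpha_\theta$ over a period, which we require to have mass $T$ and not to be concentrated at $0$. The facts about periodic solutions in Section 2 remain valid.

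The *yield* $Y$ is $\int ux\,d\theta$ over a period of the positive periodic solution, and is $0$ if there is none. A schedule is *admissible* if $u\le Da$, with no condition when $D=\infty$. It *follows* $I$ if $\alpha_\theta=a(\theta)\delta_{I(t(\theta))}$.

These notions are unaffected by reparametrization and by inserting idle intervals on which $a=u=0$. We normalize schedules to have period $1$ and constant $a+u$. For finite $D$, $a$ is then bounded away from zero.

**Lemma 1.** *The yield attains its maximum among admissible schedules with a given histogram. It also attains its maximum among those that follow $I$, and this maximum is $TP_D(I)$. Moreover, $P_D(I)$ is continuous in $T>0$ and in $I(T\,\cdot)\in L^1(0,1)$.*

*Proof.* By (2), normalized schedules with $Y>0$ are uniformly bounded, so any sequence of them has a weak-\* convergent subsequence. The dynamics are linear in $(\alpha,u)$. Hence, under bounded weak-\* convergence, solutions with convergent initial values converge uniformly.

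A limit of positive periodic solutions is either positive and periodic, or zero. In the second case, integrating $\dot x/x$ shows that the limit schedule has no positive periodic solution. Having no such solution is also a closed condition. Thus $Y$ is continuous.

Admissibility and the histogram pass to the limit. So does following a signal, even when the signals vary and converge as in the statement. Indeed, the clocks converge uniformly, and following $I$ means that

$$\int_{\theta_1}^{\theta_2}\!\!\int\varphi\,d\alpha_\theta\,d\theta=\int_{t(\theta_1)}^{t(\theta_2)}\varphi(I)\,dt$$

for all $\theta_1<\theta_2$ and all continuous $\varphi$. This gives the two maxima and the upper semicontinuity of the second.

For finite $D$, an admissible schedule following $I$ is an ordinary control. For $D=\infty$, it is the limit of the ordinary controls obtained with the clocks $(1-\varepsilon)t(\theta)+\varepsilon T\theta$. So the second maximum is $TP_D(I)$. Lower semicontinuity follows by keeping a control fixed in the time $t/T$. ∎

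For a schedule with $Y>0$, let $\lambda$ be the periodic solution of

$$\dot\lambda=-\lambda G_x+(\lambda-1)u. \tag{5}$$

In terms of $w=\lambda x$, this reads

$$\dot w=\kappa w-ux,\qquad \kappa=G/x-G_x\ge0,\qquad \int_0^1\kappa>0. \tag{6}$$

The unique periodic solution is $w(\theta)=\int_\theta^\infty e^{-\int_\theta^{\theta'}\kappa}\,ux\,d\theta'$, so $\lambda>0$.

Since $\int\kappa>0$, the periodic orbit is hyperbolic and depends differentiably on bounded perturbations $(\delta\alpha,\delta u)$. Integrating $\frac{d}{d\theta}(\lambda\,\delta x)$ over a period gives

$$\delta Y=\int\Big[\lambda\int F_s(x)\,\delta\alpha_\theta(ds)+(1-\lambda)x\,\delta u\Big]d\theta. \tag{7}$$

If $u$ is optimal for the given $\alpha$, we deduce the following switching rules:

- $u=0$ almost everywhere on $\{\lambda>1\}$;
- for finite $D$, $u=Da$ almost everywhere on $\{\lambda<1\}$;
- for $D=\infty$, $\lambda\ge1$ everywhere.

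In model (S) with finite $D$, set $p=\lambda g(x)$ and $p_D=D/(r+D)$. Using $g-xg'=g^2$, we obtain

$$\dot p=g(x)\big[(ra+u)p-u\big]. \tag{8}$$

So $p_D-p$ solves an equation of the form (6), with coefficient $g\,(ra+u)$ and with $gr(Da-u)/(r+D)\ge0$ in place of $ux$. Therefore

$$p<p_D\ \text{everywhere, unless }u=Da\text{ a.e., in which case }p\equiv p_D. \tag{9}$$

We also put $q=p/(1-p)$. Then $g(q)=p$, and $q-x$ has the sign of $\lambda-1$.

Two elementary facts will be used repeatedly. A Lipschitz function has zero derivative almost everywhere on each of its level sets. A continuous function whose lower right derivative is everywhere nonnegative is nondecreasing.

### 3.3 The length of the cycle

**Theorem 1.** *Suppose that $D=\infty$ or that the model is (S). For every signal $I$, the function $k\mapsto P_D(I_k)$ is nondecreasing. In particular, $P_D(I)\ge\bar P_D$.*

*Proof.* By Lemma 1 and (3), it is enough to show that the lower right derivative at $k=1$ is nonnegative for every signal. This is clear if $P_D(I)=0$.

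Otherwise, multiply an optimal schedule by $1+\varepsilon$. The result is admissible and follows $I_{1+\varepsilon}$. By (7), $\delta Y=Y+\mathcal A$, where $\mathcal A=\oint\lambda\,dx$. Hence

$$P_D(I_{1+\varepsilon})\ge P_D(I)+\varepsilon\mathcal A/T+o(\varepsilon). \tag{10}$$

If $D=\infty$, then $\lambda\ge1$ and $u\ln\lambda=0$, so (6) gives

$$\mathcal A=\oint w\,d\ln x=-\oint w\,d\ln\lambda=\oint\ln\lambda\,dw=\int\kappa w\ln\lambda\,d\theta\ge0.$$

In model (S) with finite $D$,

$$\mathcal A=\oint p\,d\eta(x)=\int\big(\eta(q)-\eta(x)\big)\,\dot p\,d\theta. \tag{11}$$

By (8), (9) and the switching rules, both factors are positive where $\lambda>1$ and nonpositive where $\lambda<1$. The first factor vanishes where $\lambda=1$. So again $\mathcal A\ge0$. ∎

### 3.4 The order of the light

Fix a histogram supported on finitely many values $s_1<\dots<s_n$, and write $F_i=F_{s_i}$ and $\alpha_i=\alpha_\theta(\{s_i\})$. Call a schedule *best* if it maximizes $Y$ among admissible schedules with this histogram. Let $Y^*$ be the maximum.

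Every admissible schedule is a nonnegative combination of the following *modes*, with total weight bounded away from zero.

| Mode | Velocity | Hamiltonian |
|---|---|---|
| closed, light $s_i$ | $F_i$ | $H_i=\lambda F_i-c_i$ |
| open, light $s_i$ (if $D<\infty$) | $F_i-Dx$ | $H_i^D=H_i+D(1-\lambda)x$ |
| instantaneous harvest (if $D=\infty$) | $-x$ | $H_*=(1-\lambda)x$ |

The pair $(x,\lambda)$ moves by the same combination of the fields $(\partial_\lambda H,-\partial_xH)$.

Consider a best schedule with $Y^*>0$. Choose $c_i$ to be the least constant for which the Hamiltonians with light $s_i$ are nonpositive along the whole trajectory. Call a mode *active* when its Hamiltonian vanishes. Then:

> All Hamiltonians are nonpositive along the trajectory, and almost everywhere only active modes are used.

For $H_*$, this is the switching rule. If an inactive mode with light $s_i$ were used, we could transfer some of its weight to a mode with the same light, near an instant where that mode is active. This would preserve the histogram and increase $Y$, by (7).

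**Lemma 2.** *Suppose that $D=\infty$ or that the model is (S), and that $Y^*>T\bar P_D$. In a best schedule, $x$ is not constant, and the period consists of one arc on which $x$ is nondecreasing and one on which it is nonincreasing.*

*Proof.* A constant $x$ would give $Y^*\le T\bar P_D$. For finite $D$, so would $u=Da$, by (4). Hence $p<p_D$ when $D$ is finite.

Call $z\in(\min x,\max x)$ *regular* if no velocity and no $F_i'$ vanishes at $z$. All but finitely many levels in this interval are regular.

**At a regular level, all active velocities have the same sign.** Suppose that both signs occur at an instant where $x=z$. Near $z$, an active mode of positive velocity imposes a smooth upper bound $\lambda\le\Lambda^+(x)$. One of negative velocity imposes a lower bound $\lambda\ge\Lambda^-(x)$.

These bounds hold at all times, and every level near $z$ is visited. Thus $\Lambda^-\le\Lambda^+$ near $z$, with equality at $z$, and the two graphs are tangent. This applies to every pair of opposite signs, so all active Hamiltonians have parallel gradients. The derivative of any of them along the field of any other must vanish. Each possible value of $\lambda$ contradicts this.

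- If $\lambda>1$, two closed modes $i\ne j$ are active. The derivative of $H_j$ along the field of $H_i$ is $\lambda W_{s_i,s_j}\ne0$.
- If $\lambda<1$, then $D$ is finite and two open modes $i\neq j$ are active. By (8), the derivative is $(s_j-s_i)\,g\,((r+D)p-D)\ne0$.
- If $\lambda=1$, some $H_i$ is active together with $H_i^D$ or $H_*$. The derivative is $DzF_i'(z)$ or $zF_i'(z)$, which is nonzero.

The modes used near an instant are active at that instant. Consequently, $x$ is strictly monotone near each visit to a regular level.

**Each regular level is visited exactly twice.** The visits to $z$ are finite in number, and they divide the period into excursions alternately above and below $z$. If two excursions lie above $z$, permute the corresponding pieces of the schedule to make them consecutive.

The new schedule has the same histogram, yield and range of $x$. It is therefore best, and $z$ is still regular. But its biomass has a local minimum at level $z$, which contradicts the previous step applied to the new schedule.

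Finally, cut the period at a minimum and a maximum of $x$. Each of the two arcs visits each regular level once. Since regular levels are dense, $x$ is monotone on both arcs. ∎

**Theorem 2.** *Under the assumptions of Section 2, and in particular for (BL) and (S), every signal satisfies*

$$\bar P_\infty\le P_\infty(I)\le P_\infty(I^\uparrow).$$

*The left-hand side is the infimum of $P_\infty$ over the rearrangements of $I$.*

*Proof.* The lower bound is Theorem 1. For its sharpness, consider the rearrangements $I(Nt)$ with $N$ an integer. When $D=\infty$, the problem is to maximize $\langle F_I(x)\rangle$ over positive periodic Lipschitz functions with $\dot x\le F_I(x)$. By concavity, averaging $N$ translates of $x$ shows that $I(Nt)$ has the same value with period $T$ as with period $T/N$. Now apply (3).

For the upper bound, round $I$ up to a finite grid. Rounding commutes with increasing rearrangement, so by Lemma 1 we may assume that $I$ takes finitely many values. It suffices to prove that $Y^*\le TP_\infty(I^\uparrow)$. By Theorem 1, we may assume that $Y^*>T\bar P_\infty$.

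Take a best schedule, and call the two arcs of Lemma 2 its ascent and descent. Call a maximal interval of constancy of $x$ a *pause*. There are finitely many pauses, since none occurs at a regular level. Move each pause of the descent to the point of the ascent that has the same level. We obtain a best schedule whose descent is strictly decreasing, and we work with it and its own adjoint.

**The descent.** Where $\lambda>1$, we have $u=0$, so $G_x\le G/x\le0$ and $\dot\lambda\ge0$. Thus $\lambda=1$ holds only on an initial interval $J_0$ of the descent, and $u=0$ on the rest of it. On $J_0$, each $H_i=F_i(x)-c_i$ vanishes at most twice, so $a=0$ almost everywhere. Hence $J_0$ takes no physical time.

**The ascent.** The harvest mode has negative velocity, so it is inactive at regular levels. Thus $u=0$ almost everywhere outside the pauses.

Consider a pause at level $z$ during which harvesting occurs. On a set of positive measure we have $\lambda=1$, $\dot\lambda=0$ and $a>0$, and therefore

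$$\sum_i\alpha_iF_i'(z)=0. \tag{12}$$

We claim that closed modes $i,j$ active at $(z,1)$ cannot satisfy $F_i'(z)>0>F_j'(z)$. Suppose that they do. Then $F_i(z)>0$, and $H_i=\lambda F_i(x)-F_i(z)$ is positive for $x$ slightly above $z$ and all $\lambda\geq1$. Those levels are not visited.

If $F_j(z)\ge0$, then $H_j$ excludes the levels slightly below $z$ in the same way. If $F_j(z)<0$, then $j<i$, and a visit slightly below $z$ would require

$$\frac{F_j(z)}{F_j(x)}\le\lambda\le\frac{F_i(z)}{F_i(x)}.$$

This is impossible because $(-F_j/F_i)'=W_{s_j,s_i}/F_i^2>0$. So $x$ would be constant, which proves the claim.

By (12), some active mode $i$ has $F_i'(z)=0$, and by (H) only one index has this property. Since $c_i=F_i(z)>0$, the constraint $H_i\le0$ forces $\lambda=1$ throughout the pause. Then (12) holds almost everywhere in the pause, and the claim shows that only the light $s_i$ is used there.

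**The light increases.** Remove $J_0$ from the circle, or cut at the start of the descent if $J_0$ is empty. The remaining interval consists of finitely many harvesting pauses and finitely many intervals on which $u=0$.

At an instant $\theta$, let $N$ be the set of active closed modes. Suppose that $u=0$ just after $\theta$, and let $j=\max N$. Just after $\theta$,

$$\dot H_j=\lambda\sum_{i\in N}\alpha_iW_{s_i,s_j}\ge0.$$

Since $H_j(\theta)=0$ and $H_j\le0$, the sum vanishes, so only $s_j$ is used. In the same way, if $u=0$ just before $\theta$, only the light of index $\min N$ is used there. On a side occupied by a harvesting pause, a single light is used, and its index belongs to $N$.

The light therefore never drops on this interval. The schedule follows a shift of $I^\uparrow$, and Lemma 1 completes the proof. ∎

The regime found in this proof has at most three stages:

- an instantaneous harvest when the light falls from its highest value to its lowest;
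- a closed reactor in which the biomass declines under the weakest light;
- growth under increasing light, interrupted by singular arcs on which $F_I'(x)=0$.

For on/off light, the theorem says that splitting the night never improves productivity when dilution is unbounded.

### 3.5 Morning and evening

Given finite measures $\pi^+$ and $\pi^-$ on $[0,\bar I]$, let $I[\pi^+,\pi^-]$ be the single-peaked signal that runs through the histogram $\pi^+$ in increasing order and then through $\pi^-$ in decreasing order. We call these two parts morning and evening. The mirror image of this signal is $I[\pi^-,\pi^+]$.

**Theorem 3.** *Under the assumptions of Section 2, for every measure $\omega$ with $0\le\omega\le\pi^-$,*

$$P_\infty\big(I[\pi^++\omega,\ \pi^--\omega]\big)\ge P_\infty\big(I[\pi^+,\pi^-]\big).$$

*Hence, for unbounded dilution, the decreasing order is a worst single-peaked order, and a day with $\pi^+\ge\pi^-$ is at least as productive as its mirror image.*

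*Proof.* By Lemma 1, we may assume that the measures have finite support and transfer one light value $s$ at a time. It suffices to show that the lower right derivative with respect to the transferred duration is nonnegative whenever $\pi^-(\{s\})>0$ and $P_\infty>0$.

Take an optimal schedule following $I$. We first show that

$$\lambda(\theta)=1\quad\Longrightarrow\quad F'_{I(t+)}(x)\le0\le F'_{I(t-)}(x),\qquad t=t(\theta). \tag{13}$$

Suppose that $F'_{I(t+)}(x)>0$. While the clock is stopped, $\lambda$ remains $1$ and $x$ does not increase, so this inequality persists. As soon as the clock advances, $\dot\lambda=-\lambda aF_I'$ makes $\lambda<1$, which is impossible. The other inequality follows in the same way in backward time.

By (13) and (H), $\lambda>1$ at upward jumps of $I$. Between jumps, $\lambda=1$ forces $F_I'(x)=0$, which leaves finitely many values of $x$.

Let $E$ be the closed set of instants at which $\lambda=1$ and $t(\theta)$ is a downward jump of $I$. Put $\phi=\lambda F_s(x)$. Almost everywhere outside $E$,

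$$\dot\phi=a\lambda W_{I,s}\ \text{ if }\lambda>1,\qquad \dot\phi=0\ \text{ if }\lambda=1. \tag{14}$$

Choose $\theta_m$ with $t(\theta_m)=\pi^+([0,s))$, and choose $\theta_e$ with $t(\theta_e)$ inside the evening plateau of light $s$. Neither instant belongs to $E$, and $\phi$ is constant inside that plateau.

Insert an idle interval at $\theta_m$ and transfer light $s$ to it from the evening plateau. By (7), the derivative of the yield is $\phi(\theta_m)-\phi(\theta_e)$. We show that it is nonnegative.

We have $I\ge s$ on $J_+=[\theta_m,\theta_e]$ and $I\le s$ on the complementary arc $J_-$. By (14), away from $E$, the function $\phi$ is nonincreasing on $J_+$ and nondecreasing on $J_-$. If $E$ misses either arc, we are done.

Otherwise, let $\theta_1$ be the last point of $E$ before $\theta_m$, let $\theta_2$ be the first point after $\theta_m$, and let $\theta_3$ be the last point before $\theta_e$. By (13) and (H),

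$$F_s'(x(\theta_1))\ge0\ge F_s'(x(\theta_2)).$$

So $x$ passes through the maximizer of $F_s$ during $[\theta_1,\theta_2]$. At that instant $\phi\ge\max F_s$, because $\lambda\ge1$ and $\max F_s\ge0$. On $[\theta_1,\theta_2]$, the function $\phi$ is largest at $\theta_m$. Therefore

$$\phi(\theta_m)\ge\max F_s\ge F_s(x(\theta_3))=\phi(\theta_3)\ge\phi(\theta_e).\qquad∎$$

### 3.6 Bounded dilution and the square wave

We now turn to the control problem of [1], namely model (S) with finite $D$. Fix $T$ and $m\in(r,\bar I)$. Let $Q$ equal $\bar I$ on $[0,\bar T)$ and $0$ on $[\bar T,T)$, where $\bar T=mT/\bar I$.

**Theorem 4.** *In model (S) with $0<D<\infty$, every $T$-periodic signal $0\le I\le\bar I$ of mean $m$ satisfies*

$$\bar P_D\le P_D(I)\le P_D(Q).$$

*Constant light attains the lower bound. If $P_D(Q)>\bar P_D$, only the shifts of $Q$ attain the upper bound.*

*Proof.* The lower bound is Theorem 1. In constant light, concavity gives $\langle ux\rangle\le\min\{\bar F(\langle x\rangle),D\langle x\rangle\}\le\bar P_D$.

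Since $F_s$ is affine in $s$, the light $I$ acts exactly as the mixture $(1-I/\bar I)\delta_0+(I/\bar I)\delta_{\bar I}$, which has the histogram of $Q$. Thus $TP_D(I)\le Y^*$ for that histogram. If $Y^*\le T\bar P_D$, all the values are equal. Otherwise, it suffices to show that every best schedule follows a shift of $Q$.

Here $s_1=0$ and $s_2=\bar I$. Using $\lambda x=p(1+x)$ and $q=p(1+q)$, we find

$$\hat H_i:=\max(H_i,H_i^D)=F_i(q)+R(x,p)-c_i,$$

$$R(x,p)=\max\big\{rp(q-x),\ (D-(r+D)p)(x-q)\big\}.$$

Since $0<p<p_D$, the function $R$ is nonnegative and vanishes only at $x=q$.

We have $\hat H_2-\hat H_1=\bar I(p-p_*)$ for a constant $p_*$. Light is used only where $p\ge p_*$, and darkness only where $p\le p_*$. Both are used, so $p$ takes the value $p_*$. Write $q_*=p_*/(1-p_*)$. Whenever $p=p_*$, both $\hat H_i$ vanish, so

$$R(x,p_*)=R_*:=c_1-F_1(q_*)=c_2-F_2(q_*).$$

**The case $R_*=0$.** The inequalities $\hat H_i\le0$ give $F_i(q)\le F_i(q_*)$ at all times. For $i=1$, this says that $q\ge q_*$. Darkness is therefore used only at $(x,\lambda)=(q_*,1)$.

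On this set of positive measure, $\dot\lambda=0$ gives $\alpha_2F_2'(q_*)=r\alpha_1$, so $F_2'(q_*)>0$. The inequality for $i=2$ now forbids values of $q$ slightly above $q_*$. Hence $q\equiv q_*$ and $x\equiv q_*$, which contradicts Lemma 2.

**The case $R_*>0$.** When $p=p_*$, there are two possibilities, by (8), (9) and the switching rules:

- $x=q_*-R_*/(rp_*)<q_*$, the reactor is closed, and $p$ crosses $p_*$ strictly upward, which is a dawn;
- $x>q_*$, dilution is maximal, and $p$ crosses $p_*$ strictly downward, which is a dusk.

So finitely many dawns and dusks alternate. All dawns occur at the same biomass level, and $x$ reaches that level strictly from above because darkness precedes it. By Lemma 2, this can happen only once per period. There is one dawn and one dusk. ∎

## 4 Bifurcation analysis

We work with model (S), except in the last paragraph.

**When all signals tie.** Put $\rho=r+D$. Under $Q$ and $u\equiv D$, the periodic solution has the minimum computed in [1]:

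$$x_{\min}=\frac{\bar I-\rho}{\rho}\cdot\frac{e^{\rho T(m-\rho)/\bar I}-1}{e^{\rho T(\bar I-\rho)/\bar I}-1}\quad\text{if }m>\rho,$$

and $x_{\min}=0$ otherwise.

**Proposition 1.** *The two bounds of Theorem 4 coincide if and only if $x_{\min}\ge D/r$.*

*Proof.* Identity (4) can be rewritten as

$$\rho\langle ux\rangle=D(m-\rho)-\big\langle(D-u)(rx-D)\big\rangle.$$

By comparison, the positive periodic solution of any admissible control under $Q$ satisfies $x\ge x_{\min}$. If $x_{\min}\ge D/r$, it follows that $P_D(Q)\le D(m-\rho)/\rho\le\bar P_D$.

Now let $x_{\min}<D/r$, and suppose that an optimal control under $Q$ has $\lambda\le1$ everywhere. Almost everywhere on $\{\lambda=1\}$ we have $F_Q'(x)=0$, so the light is on and $\dot p=0$. On $\{\lambda<1\}$ we have $\dot p\le0$. Thus $p$ is constant.

During the night $u=D$, so (8) gives $p=p_D$, and (9) gives $u\equiv D$. But then $\lambda\le1$ reads $x\ge D/r$, a contradiction.

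Hence $\lambda>1$ somewhere, and $\mathcal A>0$ in (11). The same holds for $Q_k$ with $k$ slightly below $1$, because $x_{\min}$ is continuous in $T$. By (10) and Theorem 1, $P_D(Q)>P_D(Q_k)\ge\bar P_D$. ∎

**Short and long cycles.** Suppose that the singular control $u_\sigma=\sqrt{\bar Ir}-r$ of [1] satisfies $u_\sigma\le D$. Then every signal of mean $m\in(r,\bar I)$, whatever its period, satisfies

$$(\sqrt m-\sqrt r)^2\le P_D(I)\le\chi\,(m-r),\qquad \chi=\frac{\sqrt{\bar I}-\sqrt r}{\sqrt{\bar I}+\sqrt r}. \tag{15}$$

The left side is $\bar P_D$. For the right side, put $\psi(x)=\max(1,\chi/x)$. The inequality $\psi F_s\le\chi(s-r)$ is immediate for $s=0$. It holds for $s=\bar I$ because $F_{\bar I}(x)\le(\bar I-r)\min(x,\chi)$. It then holds for all $s$, since both sides are affine in $s$. Therefore

$$\langle ux\rangle\le\langle\psi ux\rangle=\langle\psi F_I\rangle\le\chi(m-r).$$

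The two bounds are the limits of $P_D(Q)$ as $T\to0$ and $T\to\infty$. The first limit is (3). For the second, close the reactor at dusk at $x_\sigma=\sqrt{\bar I/r}-1$, and apply $u_\sigma$ once $x$ has regained that level. The recovery after dawn takes a time $r(T-\bar T)/(\bar I-r)+O(1)$. This leaves a time $T(m-r)/(\bar I-r)+O(1)$ of production at the rate $(\sqrt{\bar I}-\sqrt r)^2$, which gives the limit.

For case B of [1], where $\bar I=36$, $m=18$, $r=5$ and $D=12$, the bounds (15) are approximately $4.03$ and $5.94$.

**Near washout.** Close to the boundary $m=r$, the effect of the order can be computed.

**Proposition 2.** *In model (S), fix $I$ and $D\in(0,\infty]$, and put $M(t)=\int_0^t(I-m)$. As $r\uparrow m$,*

$$P_D(I)\sim K(I)\,\frac{(m-r)^2}{4m},\qquad K(I)=\frac{\max e^M}{\langle e^M\rangle}.$$

*Proof.* Let $\varepsilon=m-r$. By (4), $\langle x\rangle$ and $\langle u\rangle$ are $O(\varepsilon)$, and $\langle u\rangle\langle x\rangle\le\varepsilon^2/(4r)$. Since

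$$\tfrac{d}{dt}\ln x=(I-m)+\varepsilon-Ig(x)-u,$$

we have $x=x(0)e^M(1+O(\varepsilon))$, uniformly in the control. Thus $\max x=K\langle x\rangle(1+O(\varepsilon))$, and $\langle ux\rangle\le\langle u\rangle\max x$ gives the upper estimate.

For the lower estimate, dilute at a fixed admissible rate on an interval around a maximum of $M$, with length chosen so that $\langle u\rangle=\varepsilon/2$. A positive periodic solution exists, and (4) gives $\langle x\rangle\sim\varepsilon/(2m)$. The interval shrinks to a point, so $\langle ux\rangle\sim\langle u\rangle\max x$. ∎

Put $\ell=mT$. The rising ramp $I=2mt/T$ on $[0,T)$ and its mirror image have

$$\frac1{K^\uparrow}=\int_0^1e^{-\ell\tau(1-\tau)}d\tau,\qquad \frac1{K^\downarrow}=\int_0^1e^{-\ell(\tau-1/2)^2}d\tau.$$

The value $rT=5$ used in [1] corresponds to $\ell=5$. It gives $K^\uparrow\approx2.14$ and $K^\downarrow\approx1.42$, against $2.72$ for the half-day square wave and $1$ for constant light.

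As $\ell\to\infty$, we have $K^\uparrow\sim\ell/2$ and $K^\downarrow\sim\sqrt{\ell/\pi}$. Taking $\ell$ large and then $r$ close to $m$, a day outperforms its mirror image by any prescribed factor.

**A weak pump in the Beer–Lambert model.** For (BL), Theorems 1 and 2 do not extend to every finite $D$. Take a square wave $Q$ with light fraction $\vartheta\in(0,1)$, and write $\gamma=\gamma(\bar I,\cdot)$ and $\zeta=\bar I/(1+\bar I)$. A Taylor expansion gives

$$(1/\gamma)''(0)=\frac{1-\zeta^2}{6\nu\zeta}>0.$$

Choose $r$ slightly below $\vartheta\gamma(0)$, and define $\xi$ by $\vartheta\gamma(\xi)=r$. The periodic solution $x^0$ of the closed reactor is nonconstant and takes the value $\xi$, so by (2) it stays where $1/\gamma$ is strictly convex.

Averaging $\dot x^0/(x^0\gamma(x^0))$ gives $\langle1/\gamma(x^0)\rangle=1/\gamma(\xi)$. Jensen's inequality then yields $\langle x^0\rangle<\xi$. Now $P_D(Q)\le D\langle x^0\rangle$, whereas $\bar P_D\sim D\xi$ as $D\to0$. For small $D$, we therefore have $P_D(Q)<\bar P_D$. By (3), the rearrangements $Q(Nt)$ beat $Q$ for large $N$.

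## 5 Conclusions

With unbounded dilution, a Beer–Lambert culture makes the best use of a given stock of light when the intensity rises through the whole cycle and then drops at once. Every transfer of light from evening to morning is a step towards this optimum, and slowing the cycle never hurts.

In the simplified model of [1], the square wave adopted there for tractability is extremal for every pump capacity. Its optimal productivity bounds that of every signal with the same period, mean and ceiling. The bound is strict for all signals other than its shifts exactly when $x_{\min}<D/r$.

We have not determined the best order for a general histogram under a finite dilution bound. Our assumptions also exclude photoinhibition and nutrient limitation.
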